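\documentclass[a4paper]{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Uu}{\mathcal{U}}
\newcommand{\K}{\mathfrak{K}}
\newcommand{\tE}{\tilde{\mathcal{E}}}
\newcommand{\Txt}{\mathbb{T}}
\newcommand{\Pw}{\mathcal{P}(\omega)}
\newcommand{\Dp}{\mathcal{D}_+}
\newcommand{\TxtEx}{\mathbf{TxtEx}}
\newcommand{\embedScott}{\leq_{\textnormal{Scott}}}
\DeclareMathOperator{\rng}{rng}

\title{Learning Families of Structures from Text:\\ A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Bazhenov, Fokina, Rossegger, Soskova, and Vatev characterized the families of structures that are learnable from text, both by positive infinitary $\Sigma_2$ sentences and by Scott-continuous embeddings.
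  We give a short, self-contained proof of their theorem, with no pullback theorem and no forcing.
  The key observation is that a learner can be made to ignore the names of elements, after which an ordinary locking sequence yields the required sentence.
\end{abstract}

\section{Introduction}

In Gold's model of learning from text~\cite{gold}, a learner reads a list of the positive facts about an object and must eventually settle on a correct description of it. A basic tool of the subject is due to Blum and Blum~\cite{blum}: a successful learner has a \emph{locking sequence}, a finite list of true facts after which no further true facts can change its conjecture.

In computable structure theory, the object to be learned is an isomorphism type. Fokina, K\"otzing, and San Mauro~\cite{fks} studied this problem for equivalence structures. Bazhenov, Fokina, and San Mauro~\cite{informant} treated general families $\{\B_i : i\in\omega\}$ presented by an informant, which supplies negative facts as well. They proved that learnability then amounts to the existence of infinitary $\Sigma_2$ sentences $\psi_i$ such that
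\begin{itemize}
  \item[($\dagger$)] $\B_j\models\psi_i \iff i=j$, for all $i,j\in\omega$.
\end{itemize}
Bazhenov, Fokina, Rossegger, Soskova, and Vatev~\cite{text} showed that learning from text corresponds in the same way to \emph{positive} infinitary $\Sigma_2$ sentences, and also to Scott-continuous embeddability into a class $\tE$ of equivalence structures. To get from a learner to sentences, they build an embedding and apply the relativized Pullback Theorem of~\cite{le}. That theorem is derived from an effective Lopez-Escobar theorem for the Scott topology, which is proved by forcing.

\medskip

We prove the full result of~\cite{text} (Theorem~\ref{th:main} below) from the definitions. The main step is Proposition~\ref{prop:invariant}: a learner that renumbers the elements in order of first appearance still succeeds, and its conjectures no longer depend on the original names. For such a learner, the statement ``$\sigma$ is a locking sequence'' can be written directly as a positive infinitary formula. Sections~\ref{sect:framework} and~\ref{sect:scott} recall the definitions, and the whole proof is in Section~\ref{sect:proof}.

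Several ingredients come from earlier work. Extracting existential-universal formulas from a locking argument is an idea of Martin and Osherson~\cite{mo-book}, whose \emph{locking pairs} consist of a sequence and a finite variable assignment. See \cite[Remark~3.2]{informant} for the relation of their results to learning from informant, and~\cite{mo-positive} for their model with positive data. A topological form of this idea appears in~\cite{bgs}. Renumbering is a routine way to normalize the domain of a structure (cf.\ the proof of \cite[Proposition~3.6]{informant}); our point is that it makes the classical locking lemma, applied to one fixed copy, sufficient. Our two remaining implications adapt devices of~\cite{text}: making a finite equivalence class infinite when a guess is refuted, and following the least surviving guess.

\section{The Formal Framework}\label{sect:framework}

We work in the setting of~\cite{text}. Signatures are countable and contain $=$ and $\neq$, so $x\neq y$ counts as an atomic formula. The domain of a structure is a nonempty, possibly finite, subset of $\omega$.

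Fix a signature $L$, and let $Atm_+$ be the set of atomic sentences of $L\cup\omega$, identified with their G\"odel numbers when convenient. The \emph{positive diagram} $\Dp(\A)\subseteq Atm_+$ consists of the atomic sentences about elements of $\A$ that hold in $\A$. In particular, it contains $a=a$ exactly when $a$ is an element of $\A$. The notation $\K=\{\B_i : i\in\omega\}$ means that the $\B_i$ are pairwise non-isomorphic $L$-structures and that $\K$ consists of all their copies.

\begin{itemize}
\item A \emph{text} for $\A$ is an infinite sequence $\Txt$ with range $\Dp(\A)$. Its initial segment of length $s$ is $\Txt\upharpoonright s$.
\item A finite sequence $\sigma$ is \emph{on} $\A$ if $\rng(\sigma)\subseteq\Dp(\A)$, or equivalently, if it extends to a text for $\A$. We write $\tau\succeq\sigma$ if $\sigma$ is an initial segment of $\tau$, possibly equal to $\tau$.
\item A \emph{learner} is an arbitrary function $M\colon (Atm_+)^{<\omega}\to\omega\cup\{?\}$.
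\end{itemize}

\begin{definition}[\cite{text}]
  A learner $M$ \emph{learns} $\K=\{\B_i : i\in\omega\}$ if $\lim_s M(\Txt\upharpoonright s)=i$ whenever $\Txt$ is a text for a copy of $\B_i$. If there is such a learner, then $\K$ is \emph{$\TxtEx$-learnable}.
\end{definition}

An equivalence structure $(A;\sim)$ has type $[\omega:\omega,\ n:\omega]$ if it consists of infinitely many infinite classes and infinitely many classes of size $n$. The structures of these types, for $1\leq n<\omega$, form the class $\tE$.

\section{Scott-Continuous Embeddings}\label{sect:scott}

The basic open sets of the Scott topology on $\Pw$ are the sets $\{X : F\subseteq X\}$ with $F$ finite. A map $\Gamma\colon\Pw\to\Pw$ is Scott-continuous exactly when each set $\{X : n\in\Gamma(X)\}$ is open, that is, when
\begin{equation}\label{eq:continuous}
  \Gamma(X)=\bigcup\{\Gamma(F) : F\subseteq X,\ F\text{ finite}\}\quad\text{for all }X.
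\end{equation}

\begin{definition}[\cite{text}]
  We write $\K\embedScott\K'$ if some Scott-continuous map $\Gamma$ sends the positive diagram of each $\A\in\K$ to the positive diagram of a structure $\Gamma(\A)\in\K'$, in such a way that $\A\cong\B\iff\Gamma(\A)\cong\Gamma(\B)$ for all $\A,\B\in\K$.
\end{definition}

Only the first levels of the positive infinitary hierarchy are needed.

\begin{definition}[\cite{le}]
  A $\Sigma^p_1$ formula is a countable disjunction of formulas $\exists\bar y\,\theta(\bar x,\bar y)$, with each $\theta$ a finite conjunction of atomic formulas. A $\Pi^p_1$ formula is the negation of a $\Sigma^p_1$ formula, with the negation moved inward. A $\Sigma^p_2$ sentence is a countable disjunction of sentences $\exists\bar x\,\chi(\bar x)$, with each $\chi$ the conjunction of a $\Sigma^p_1$ formula and a $\Pi^p_1$ formula.
\end{definition}

Empty tuples, conjunctions, and disjunctions are allowed.

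\section{Characterization of $\TxtEx$-Learnability}\label{sect:proof}

\begin{theorem}[{\cite[Theorem~3]{text}}]\label{th:main}
  Let $\K=\{\B_i : i\in\omega\}$. These three conditions are equivalent:
  \begin{enumerate}[(1)]
  \item $\K$ is $\TxtEx$-learnable.
  \item $\K\embedScott\tE$.
  \item Some sequence $(\psi_i)_{i\in\omega}$ of $\Sigma^p_2$ sentences satisfies $(\dagger)$.
  \end{enumerate}
\end{theorem}

We prove three lemmas, going around the cycle in the direction opposite to that of~\cite{text}.

\medskip

\textbf{(1)}$\Rightarrow$\textbf{(3)}. A permutation $\pi$ of $\omega$ acts on sequences of atomic sentences by replacing each constant $a\in\omega$ with $\pi(a)$. Call a learner $M$ \emph{invariant} if $M(\pi\sigma)=M(\sigma)$ for all $\pi$ and $\sigma$. For a finite or infinite sequence $\sigma$ of atomic sentences, let $\bar a_\sigma=(a_0,a_1,\dots)$ list the distinct constants from $\omega$ occurring in $\sigma$, in order of first appearance from left to right.

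\begin{proposition}\label{prop:invariant}
  Every $\TxtEx$-learnable family is learned by an invariant learner.
\end{proposition}
\begin{proof}
  Let $N$ learn the family. Obtain $\sigma^*$ from $\sigma$ by replacing each $a_k$ with $k$, and put $M(\sigma)=N(\sigma^*)$. Since $(\pi\sigma)^*=\sigma^*$, the learner $M$ is invariant. If $\Txt$ is a text for $\A$, then $\Txt^*$ is a text for the copy of $\A$ given by $a_k\mapsto k$, and $M(\Txt\upharpoonright s)=N(\Txt^*\upharpoonright s)$ for all $s$. So $M$ converges to the correct index.
\end{proof}

Next comes the classical locking lemma, with its usual proof.

\begin{proposition}[Blum and Blum~\cite{blum}]\label{prop:locking}
  If $M$ learns $\K$, then for each $i$ there is a sequence $\sigma$ on $\B_i$ such that $M(\tau)=i$ for all $\tau\succeq\sigma$ on $\B_i$.
\end{proposition}
\begin{proof}
  Otherwise, every sequence on $\B_i$ has an extension $\tau$ on $\B_i$ with $M(\tau)\neq i$. Alternately pass to such an extension and append the next entry of a fixed text for $\B_i$. The result is a text for $\B_i$ on which $M$ is wrong infinitely often.
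\end{proof}

\begin{lemma}\label{lem:1-3}
  If $\K$ is $\TxtEx$-learnable, then there are $\Sigma^p_2$ sentences satisfying~$(\dagger)$.
\end{lemma}
\begin{proof}
  For a finite sequence $\tau$ with $\bar a_\tau=(a_0,\dots,a_{n-1})$, let $\theta_\tau(x_0,\dots,x_{n-1})$ be the conjunction of the entries of $\tau$, with each $a_k$ replaced by $x_k$, and of the formulas $x_k\neq x_\ell$ for $k<\ell<n$. Thus $\theta_\tau$ holds of a tuple $\bar c$ in $\A$ exactly when $\pi\tau$ is on $\A$ for some permutation $\pi$ sending $\bar a_\tau$ to $\bar c$.

  Let $M$ be an invariant learner for $\K$. Given $i$, take $\sigma$ from Proposition~\ref{prop:locking} and write $\bar a=\bar a_\sigma$. If $\tau\succeq\sigma$, then $\bar a_\tau$ begins with $\bar a$, so we can write $\theta_\tau$ as $\theta_\tau(\bar x,\bar y_\tau)$, where $\bar x$ are the variables of $\theta_\sigma$. Define the $\Sigma^p_2$ sentence $\psi_i=\exists\bar x\,\chi_{i,\sigma}(\bar x)$ by
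  \begin{equation}\label{eq:sentence}
    \chi_{i,\sigma}(\bar x)\ =\ \theta_\sigma(\bar x)\ \land \bigwedge_{\tau\succeq\sigma,\ M(\tau)\neq i}\forall\bar y_\tau\,\neg\theta_\tau(\bar x,\bar y_\tau),
  \end{equation}
  where $\tau$ ranges over $(Atm_+)^{<\omega}$.

  We claim that $\B_i\models\chi_{i,\sigma}(\bar a)$. The first conjunct holds because $\sigma$ is on $\B_i$. Suppose that $\tau\succeq\sigma$ and $\B_i\models\theta_\tau(\bar a,\bar b)$. Then $\pi\tau$ is on $\B_i$ for a permutation $\pi$ sending $\bar a_\tau$ to $\bar a\bar b$. This $\pi$ fixes $\bar a$ pointwise, so $\pi\tau\succeq\sigma$. By invariance and the choice of $\sigma$, we have $M(\tau)=M(\pi\tau)=i$. This proves the claim, and so $\B_i\models\psi_i$.

  Conversely, suppose that $\B_j\models\psi_i$. A witnessing tuple has distinct entries, so some copy $\A$ of $\B_j$ satisfies $\chi_{i,\sigma}(\bar a)$. Then $\sigma$ is on $\A$; extend it to a text $\Txt$ for $\A$. For every initial segment $\tau\succeq\sigma$ of $\Txt$ we have $\A\models\theta_\tau(\bar a_\tau)$, and hence $M(\tau)=i$ by Eq.~(\ref{eq:sentence}). But $M$ converges to $j$ on $\Txt$. Therefore $j=i$.
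\end{proof}

\textbf{(3)}$\Rightarrow$\textbf{(2)}. We turn each witness to $\psi_i$ into equivalence classes of size $i+1$.

\begin{lemma}\label{lem:3-2}
  If there are $\Sigma^p_2$ sentences satisfying $(\dagger)$, then $\K\embedScott\tE$.
\end{lemma}
\begin{proof}
  Replacing $\psi_i$ by one of its disjuncts true in $\B_i$ preserves $(\dagger)$. So assume that $\psi_i=\exists\bar x_i\,(\xi_i(\bar x_i)\land\neg\zeta_i(\bar x_i))$, where $\xi_i$ and $\zeta_i$ are $\Sigma^p_1$.

  For a set $X$ and a $\Sigma^p_1$ formula $\xi$, write $X\vdash\xi(\bar a)$ if, for some disjunct $\exists\bar y\,\theta$ of $\xi$ and some $\bar b$, the set $X$ contains the conjuncts of $\theta(\bar a,\bar b)$ and the sentences $c=c$ for all $c$ in $\bar a\bar b$. Then $\Dp(\A)\vdash\xi(\bar a)$ just says that $\bar a$ lies in $\A$ and $\A\models\xi(\bar a)$.

  Let $\Uu$ be the equivalence structure on the codes of all tuples $(i,\bar a,m,k)$, where $i,m,k\in\omega$ and $\bar a\in\omega^{|\bar x_i|}$, two tuples being equivalent if they have the same \emph{label} $(i,\bar a,m)$. Let $S(X)$ be the set of those $(i,\bar a,m,k)$ for which
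  \[
    m\text{ is even},\quad\text{or}\quad X\vdash\zeta_i(\bar a),\quad\text{or}\quad \big(X\vdash\xi_i(\bar a)\text{ and }k\leq i\big).
  \]
  Let $\Gamma(X)$ be the positive diagram of the substructure of $\Uu$ with domain $S(X)$. The map $S$ is monotone, each element of $S(X)$ is put there by a finite part of $X$, and each atomic sentence about $\Uu$ mentions at most two elements. Hence $\Gamma$ satisfies Eq.~(\ref{eq:continuous}).

  Let $\A\cong\B_j$. The even values of $m$ give $\Gamma(\A)$ infinitely many infinite classes. A label $(i,\bar a,m)$ gives a nonempty finite class exactly when $m$ is odd and $\bar a$ witnesses $\psi_i$ in $\A$, and this class has size $i+1$. By $(\dagger)$, such a witness exists if and only if $i=j$. So $\Gamma(\A)$ has type $[\omega:\omega,\ j+1:\omega]$, and $\Gamma$ is the required embedding.
\end{proof}

\textbf{(2)}$\Rightarrow$\textbf{(1)}. It remains to find a finite class in the limit.

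\begin{lemma}\label{lem:2-1}
  If $\K\embedScott\tE$, then $\K$ is $\TxtEx$-learnable.
\end{lemma}
\begin{proof}
  An embedding $\Gamma$ sends the copies of $\B_i$ to structures of type $[\omega:\omega,\ n_i:\omega]$, where the $n_i\geq1$ are pairwise distinct. Call a pair $(a,i)\in\omega^2$ \emph{active} at $\sigma$ if the set
  \[ C_a(\sigma)=\{b : (a\sim b)\in\Gamma(\rng(\sigma))\} \]
  has exactly $n_i$ elements. Put $M(\sigma)=i$ for the active pair $(a,i)$ with the least code, and $M(\sigma)={?}$ if no pair is active.

  Let $\Txt$ be a text for $\A\cong\B_j$. By Eq.~(\ref{eq:continuous}), the sets $C_a(\Txt\upharpoonright s)$ increase with $s$, and their union is the class of $a$ in $\Gamma(\A)$, or is empty if $a$ is not in $\Gamma(\A)$. If this union has size $n_i$, then $(a,i)$ is active from some stage on; otherwise it is inactive from some stage on. Pairs of the first kind exist, and all of them have $i=j$. The finitely many pairs below the least of them eventually stay inactive, so $M$ converges to $j$.
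\end{proof}

Together, the three lemmas give Theorem~\ref{th:main}.

\section{Applications}

The constructions are explicit enough to give an effective form of the theorem. Assume that $L$ is computable. The $\Sigma^{pc}_2$ sentences of~\cite{le} are the $\Sigma^p_2$ sentences whose disjunctions and conjunctions are given by indices of c.e.\ sets. An \emph{enumeration operator} is a Scott-continuous map $\Gamma$ whose set of \emph{axioms} $\{(n,F) : F\text{ finite},\ n\in\Gamma(F)\}$ is c.e.

\begin{corollary}
  Let $\K=\{\B_i : i\in\omega\}$. These three conditions are equivalent:
  \begin{enumerate}[(1)]
  \item A total computable learner learns $\K$.
  \item Some enumeration operator sends, for every $i$, each copy of $\B_i$ to a structure of type $[\omega:\omega,\ i+1:\omega]$.
  \item Some computable sequence of $\Sigma^{pc}_2$ sentences satisfies $(\dagger)$.
  \end{enumerate}
\end{corollary}
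\begin{proof}
  (1)$\Rightarrow$(3). Proposition~\ref{prop:invariant} preserves computability. To avoid choosing a locking sequence, let $\psi_i$ be the disjunction of the sentences $\exists\bar x\,\chi_{i,\sigma}$ over all $\sigma$. Condition $(\dagger)$ still holds, since the last paragraph of the proof of Lemma~\ref{lem:1-3} applies to every $\sigma$.

  (3)$\Rightarrow$(2). In Lemma~\ref{lem:3-2}, keep all disjuncts: use labels $(i,d,\bar a,m)$, where $d$ ranges over the disjuncts of $\psi_i$ and supplies the formulas $\xi$ and $\zeta$. The verification is unchanged. The set of labels is c.e., and the relation $\vdash$ is uniformly c.e.\ on finite sets, so $\Gamma$ is an enumeration operator.

  (2)$\Rightarrow$(1). In Lemma~\ref{lem:2-1} we now have $n_i=i+1$. Replace $\Gamma(\rng(\sigma))$ by its finite part produced by the first $|\sigma|$ axioms of $\Gamma$. Along a text for $\A$, these parts still increase to $\Dp(\Gamma(\A))$, and the finite set of active pairs can be computed from $\sigma$.
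\end{proof}

\section{Further Discussion}

A locking sequence concerns one presentation of a structure, whereas a sentence cannot tell presentations apart. In~\cite{text}, this gap is bridged by the Pullback Theorem, and so ultimately by the generic copies of~\cite{le}. A text, unlike a diagram, comes with an order, and this order names the elements canonically. That is why Proposition~\ref{prop:invariant} can bridge the gap without constructing a generic copy. The argument is specific to the level $\Sigma^p_2$ and does not reprove the Pullback Theorem, which covers the whole positive hierarchy.

\end{document}
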